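# Second-Order Solutions of Linearly Constrained Indefinite Quadratic Problems by DCA with a Generic D.C. Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The d.c. algorithm (DCA) for a quadratic function over a polytope converges to a KKT point, which may be a saddle. Take any decomposition with strongly convex quadratic components and add $\frac12\langle w,x\rangle^2$ to both. We prove that, for every problem, every feasible starting point that is not a KKT point, and almost every $w$, the limit of DCA minimizes the objective over the affine hull of its face. It is therefore a local minimizer whenever it is strictly complementary. The iteration is exact and undamped, and the problem is not perturbed. In each dimension, one explicit $w$ serves for all rational data. An example shows that, with a fixed decomposition, randomizing both the starting point and the linear term is not enough. For d.c. programs with a $C^2$ second component, we prove that a random smooth decomposition almost surely avoids strict saddles from any given noncritical feasible point.

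**Key words:** Linearly constrained quadratic problems, d.c. optimization algorithm (DCA), d.c. decomposition, local optimality, saddle point, secular equation.

## 1. Introduction

The problem studied in this paper is

$$(\mathrm{IQP})\quad \min\Big\{f(x)=\tfrac12\langle Hx,x\rangle+\langle l,x\rangle : x\in K\Big\},$$

where $H$ is a symmetric $(n\times n)$ matrix, $l\in\mathbb R^n$, and $K$ is a nonempty polytope. Each splitting $H=G-S$ into positive semi-definite matrices gives a d.c. decomposition

$$g(x)=\tfrac12\langle Gx,x\rangle+\langle l,x\rangle+\chi_K(x),\qquad h(x)=\tfrac12\langle Sx,x\rangle, \tag{1}$$

where $\chi_K$ is the indicator function of $K$. At each iteration DCA linearizes $h$ and solves the resulting convex program.

An and Tao [2] proposed several such decompositions. They stated that DCA generally reaches a local solution, and supported this by an argument in the concave case. They also stressed that the decomposition may affect the quality of the limit. This leaves two questions. Does DCA reach local solutions of indefinite problems, and for which decompositions?

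The existing convergence theory gives first-order conclusions. The whole sequence converges to a KKT point, at a linear rate (Luo and Tseng [15]; see also [3]). Recent variants of DCA reach directional stationary points ([4], [11], [13], [17]), but for (IQP) these are again the KKT points.

Second-order guarantees have been obtained by other means. Ye [19] solves nonconvex trust region subproblems. Lee et al. [14] proved that first-order methods avoid strict saddles from almost every starting point, provided that the iteration is a local diffeomorphism. This fails for DCA, which maps open sets into proper faces of $K$. Indeed, Nouiehed, Lee and Razaviyayn [16] found a degenerate constrained saddle that attracts the projected gradient method with positive probability. Davis and Drusvyatskiy [9] restore invertibility by damping the step, and they need a random starting point and a nondegeneracy condition at the saddle. One can also add noise at every step [7].

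Our purpose is to show that the choice of the decomposition is enough. We add $\frac12\langle w,x\rangle^2$ to both functions in (1), which leaves the problem unchanged, and prove the following.

- Let $G$ and $S$ be positive definite, and let $x^0\in K$ not be a KKT point. For almost every $w$, the limit of DCA satisfies the second-order necessary condition on its face (Theorem 1). Nothing else is assumed about $H$, $l$ or $K$. If the limit is strictly complementary, it is a local minimizer.
- For the scalar regularization $\frac\rho2\|x\|^2$ used in [2], all but countably many $\rho$ give convergence to a strict local minimizer for almost every $l$ (Theorem 2).
- Exceptional decompositions exist. For one of them, DCA stops at a nondegenerate saddle for an open set of linear terms and starting points (Example 1).
- For an arbitrary closed convex $g$ and a convex $h$ of class $C^2$, a random smooth decomposition, drawn once, almost surely avoids strict saddles from a given noncritical point (Theorem 3).

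To our knowledge, Theorem 1 is the first second-order guarantee for exact, undamped DCA that holds for all problems (IQP). Perturbing a metric to put stable manifolds in general position is an idea of Smale [18], and Theorem 3 follows it. Theorem 1 has only $n$ parameters with which to control orbits of unbounded length, and its proof is algebraic. It rests on the irreducibility of the secular equation of a rank-one modification (see Golub [12] for this equation).

Section 2 describes the algorithm and shows that its iterates settle on one face. Section 3 contains the main theorem. Sections 4 and 5 treat the scalar regularization and general d.c. programs. Examples are given in Section 6.

## 2. D.c. Algorithms for (IQP)

### 2.1. Local optimality conditions

For $x\in K$, let $F(x)$ be the smallest face of $K$ containing $x$. Let $T_K(x)$ and $N_K(x)$ be the tangent and normal cones. The linear subspace parallel to a face $F$ is denoted by $L_F$. A point $x\in\operatorname{aff}F$ is *stationary on* $\operatorname{aff}F$ if $\nabla f(x)\perp L_F$.

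A point $x\in K$ is a *KKT point* if $-\nabla f(x)\in N_K(x)$. It is *strictly complementary* if $-\nabla f(x)\in\operatorname{ri}N_K(x)$. A KKT point is a *second-order point* if $H$ is positive semi-definite on $L_{F(x)}$. Equivalently, it minimizes $f$ over $\operatorname{aff}F(x)$.

A KKT point $x$ is a local minimizer if and only if $\langle Hd,d\rangle\ge0$ on the cone $T_K(x)\cap\nabla f(x)^\perp$ (Contesse [8]). It is a strict local minimizer if the inequality is strict for $d\neq0$. Under strict complementarity this cone is $L_{F(x)}$. Thus a strictly complementary second-order point is a local minimizer.

The following fact is standard.

**LEMMA 1.** *Fix $H$ and $K$. For almost every $l$, all KKT points are strictly complementary, and the form $H$ is nonsingular on $L_F$ whenever $\operatorname{aff}F$ contains a stationary point.*

*Proof.* Fix a face $F$, and consider the affine map $(x,y)\mapsto -Hx-y$ from the $n$-dimensional space $\operatorname{aff}F\times L_F^\perp$ to $\mathbb R^n$. Its range is the set of $l$ for which $\operatorname{aff}F$ contains a stationary point. If $H$ is singular on $L_F$, the map is not injective, so its range is null. The normal cone along $\operatorname{ri}F$ spans $L_F^\perp$, so its relative boundary $\Sigma$ is null in $L_F^\perp$. Hence the image of $\operatorname{aff}F\times\Sigma$ is null. Exclude these sets for each of the finitely many faces. □

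### 2.2. The algorithm

In Sections 2 and 3, $H=G-S$ with $G$ and $S$ *positive definite*. Any decomposition (1) takes this form after adding $\rho I$, $\rho>0$, to both matrices. For $w\in\mathbb R^n$ put

$$G_w=G+ww^T,\qquad S_w=S+ww^T.$$

**ALGORITHM DCA($w$).** Given $x^0$, let $x^{k+1}$ be the solution of the strongly convex program

$$\min\Big\{\tfrac12\langle G_wx,x\rangle+\langle l-S_wx^k,x\rangle : x\in K\Big\}.$$

Equivalently,

$$x^{k+1}=\arg\min\Big\{f(x)+\tfrac12\langle S_w(x-x^k),x-x^k\rangle : x\in K\Big\}. \tag{2}$$

The fixed points of (2) are the KKT points. If $x^k\in K$ is not a KKT point, then $f(x^{k+1})<f(x^k)$.

We use two published results, valid in any finite-dimensional Euclidean space. The symbol $\Pi_C$ denotes projection onto $C$.

**(A)** (A special case of Attouch and Bolte [5].) Let $\varphi$ be a polynomial and $D$ a compact semialgebraic set. If $z^{k+1}$ minimizes $\varphi+\frac12\|\cdot-z^k\|^2$ over $D$ for every $k$, then $\{z^k\}$ converges.

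**(B)** (Reduction lemma, [10, Section 2E].) Let $C$ be a polyhedron, $x=\Pi_C(z)$, and $C'=T_C(x)\cap(z-x)^\perp$. Then $\Pi_C(z+d)=x+\Pi_{C'}(d)$ for all small $d$.

In (B), the cone $C'$ is a face of $T_C(x)$, and $C$ coincides with $x+T_C(x)$ near $x$. So, for small $u\in C'$, the smallest face of $C'$ containing $u$ determines the smallest face of $C$ containing $x+u$.

### 2.3. The final face

We need to know that the iterates settle on one face, even without strict complementarity.

**LEMMA 2.** *Let $C$ be a polyhedral cone in a Euclidean space, and let $B$ be self-adjoint and positive definite. If $u^{k+1}=\Pi_C(Bu^k)$ for all $k$, then the smallest face of $C$ containing $u^k$ is eventually constant.*

*Proof.* We use induction on the dimension of the space. The assertion is clear if some $u^k$ is zero, which covers dimension zero.

Otherwise put $e^k=u^k/\|u^k\|$. The vector $e^{k+1}$ maximizes $\langle Be^k,\cdot\rangle$ over $D=\{e\in C:\|e\|\le1\}$. Hence it minimizes

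$$-\tfrac12\langle Be,e\rangle+\tfrac12\langle B(e-e^k),e-e^k\rangle$$

over $D$. By (A), applied with the inner product defined by $B$, the sequence $e^k$ converges to a unit vector $e\in C$. Passing to the limit gives $\Pi_C(Be)=\lambda e$, where $\lambda=\langle Be,e\rangle>0$.

Let $C'=T_C(e)\cap(Be-\lambda e)^\perp$. This cone contains $\pm e$ and is orthogonal to $Be-\lambda e$. Therefore

$$\Pi_{C'}(z+tBe)=\Pi_{C'}(z)+t\lambda e\quad\text{for all } z \text{ and all } t\in\mathbb R. \tag{3}$$

By (B) and (3), $\Pi_C(Be^k)=\Pi_{C'}(Be^k)$ for large $k$. By homogeneity, $u^{k+1}=\Pi_{C'}(Bu^k)$.

Let $Q$ be the orthogonal projection onto $e^\perp$, and write $C'=\mathbb Re\oplus C''$ with $C''=C'\cap e^\perp$. By (3), for large $k$ the vectors $z^k=Qu^k$ satisfy

$$z^{k+1}=\Pi_{C''}(QBz^k).$$

The operator $QB$ is self-adjoint and positive definite on $e^\perp$. By induction, the smallest face of $C''$ containing $z^k$ is eventually constant. So is the smallest face of $C'$ containing $e^k-e$. Since $e^k\to e$, the observation after (B) completes the proof. □

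**PROPOSITION 1.** *For all $w$ and $x^0$, the sequence of DCA($w$) converges to a KKT point $x^*$. There is a face $F$ such that $F(x^k)=F$ for all large $k$. The point $x^*$ belongs to $F$ and is stationary on $\operatorname{aff}F$.*

*Proof.* Convergence follows from (2) and (A). In the inner product defined by $G_w$, the iteration is

$$x^{k+1}=\Pi_K(Bx^k-G_w^{-1}l),\qquad B=G_w^{-1}S_w,$$

and $B$ is self-adjoint and positive definite. By continuity, $x^*$ is a fixed point. By (B), the vectors $u^k=x^k-x^*$ eventually satisfy a recursion as in Lemma 2. This gives $F$. Finally, $\nabla f(x^{k+1})+S_w(x^{k+1}-x^k)\perp L_F$ for large $k$, and we pass to the limit. □

## 3. Solving (IQP) with a Generic Decomposition

We shall fix the sequence of faces visited by the algorithm and then let $w$ range over all of $\mathbb R^n$. For an affine subspace $A$, define

$$T_A^w(z)=\arg\min\Big\{f(x)+\tfrac12\langle S_w(x-z),x-z\rangle : x\in A\Big\}.$$

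This map is affine in $z$. Its coefficients are rational functions of $w$, with a common denominator that has no real zero because $G_w$ is positive definite. The iterates of DCA($w$) satisfy

$$x^j=T^w_{\operatorname{aff}F(x^j)}(x^{j-1}). \tag{4}$$

### 3.1. Large values of $w$

**LEMMA 3.** *Let $A_0=\{x^0\},A_1,\dots,A_m$ be affine subspaces. Let $\ell(x)=\langle a,x\rangle-\beta$ vanish identically on none of them. Then*

$$\ell\big(T^{\tau a}_{A_m}\circ\dots\circ T^{\tau a}_{A_1}(x^0)\big)$$

*has a nonzero limit as $\tau\to+\infty$.*

*Proof.* Put $z^0_\tau=x^0$ and $z^j_\tau=T^{\tau a}_{A_j}(z^{j-1}_\tau)$. We show by induction that $z^j_\tau$ is bounded and that $\ell(z^j_\tau)$ has a nonzero limit. This holds for $j=0$.

Let $\phi(x,z)=f(x)+\frac12\langle S(x-z),x-z\rangle$. Its Hessian in $x$ is $G$, so it is coercive in $x$, uniformly for bounded $z$. The point $z^j_\tau$ minimizes over $A_j$ the function

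$$\phi(x,z^{j-1}_\tau)+\tfrac{\tau^2}{2}\big(\ell(x)-\ell(z^{j-1}_\tau)\big)^2. \tag{5}$$

Suppose that $\ell$ is constant on $A_j$. This constant is nonzero, and $z^j_\tau=T^0_{A_j}(z^{j-1}_\tau)$ is bounded.

Otherwise there are points of $A_j$, bounded in $\tau$, at which the second term of (5) vanishes. The minimum of (5) is then bounded above. Hence $z^j_\tau$ is bounded and $\ell(z^j_\tau)-\ell(z^{j-1}_\tau)=O(1/\tau)$. □

### 3.2. The secular equation

Let $L$ be a subspace on which $H$ is not positive semi-definite. Decompose it into $S$-orthogonal eigenspaces, $L=\bigoplus_\mu L_\mu$, so that

$$\langle Hz,u\rangle=\mu\langle Sz,u\rangle\qquad(z\in L_\mu,\ u\in L).$$

At least one eigenvalue $\mu$ is negative. We put $L_0=\{0\}$ if zero is not an eigenvalue. The components of $u\in L$ are written $u_\mu$.

For $w\in\mathbb R^n$, define $b_\mu(w)\in L_\mu$ by $\langle Sb_\mu(w),u\rangle=\langle w,u_\mu\rangle$ for all $u\in L$. Put $m_\mu(w)=\langle w,b_\mu(w)\rangle$. If $\{e_i\}$ is an $S$-orthonormal basis of $L_\mu$, then

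$$m_\mu(w)=\sum_i\langle w,e_i\rangle^2.$$

Let $t\geq 1$ be the number of distinct nonzero eigenvalues, and set

$$\pi(\nu)=\prod_{\mu\ne0}(\mu\nu-1),\qquad p(w,\nu)=\pi(\nu)\Big(1-\sum_\mu\frac{m_\mu(w)}{\mu\nu-1}\Big).$$

The sum includes $\mu=0$. The polynomial $p$ has degree $t$ in $\nu$, with leading coefficient $(1+m_0(w))\prod_{\mu\neq0}\mu$.

**LEMMA 4.** *(i) The polynomial $p$ is irreducible in $\nu$ over the field $\mathbb R(w)$.*

*(ii) Let $w$ satisfy $m_\mu(w)\ne0$ for all negative eigenvalues $\mu$. Let $\{u^k\}_{k\ge0}$ be a bounded sequence in $L$ such that*

$$Hu^{k+1}+S_w(u^{k+1}-u^k)\perp L\qquad(k\ge0). \tag{6}$$

*Then there is a real number $\nu$, with $\pi(\nu)\neq0$, such that*

$$p(w,\nu)=0\quad\text{and}\quad\sum_{\mu\ne0}\frac{\mu\,\langle w,u^0_\mu\rangle}{\mu\nu-1}=0. \tag{7}$$

*Proof.* (i) This is clear for $t=1$. Let $t\ge2$. Over the field $\mathbb R(\nu)$, the polynomial $p/\pi$ is $1$ minus a quadratic form in $w$ of rank $\dim L\ge2$. Its homogenization has rank at least three, while a product of two linear forms has rank at most two. Thus $p$ is irreducible in $\mathbb R(\nu)[w]$.

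A factor of $p$ depending only on $\nu$ divides $p(0,\nu)=\pi(\nu)$. At a root $\nu=1/\mu$ of $\pi$, the polynomial $p(\cdot,\nu)$ is a nonzero multiple of $m_\mu$. So every such factor is constant. Hence $p$ is irreducible in $\mathbb R[w,\nu]$ and, by Gauss's lemma, in $\mathbb R(w)[\nu]$.

(ii) Let $\nu_0<0$ be the smallest root of $\pi$. The function $\sum_\mu m_\mu(w)/(\mu\nu-1)$ tends to $-m_0(w)\le0$ as $\nu\to-\infty$, and to $+\infty$ as $\nu\uparrow\nu_0$. It therefore equals $1$ at some $\nu<\nu_0$, and there $p(w,\nu)=0$. Put

$$z=\sum_\mu\frac{b_\mu(w)}{\mu\nu-1}\in L.$$

Then $\langle w,z\rangle=1$, and $\langle(\nu H-S)z,u\rangle=\langle w,u\rangle$ for $u\in L$. Consequently

$$\nu\langle Hz,u\rangle=\langle S_wz,u\rangle\qquad(u\in L). \tag{8}$$

Taking $u=z$ gives $\langle Hz,z\rangle<0$ and $(1+\nu)\langle Hz,z\rangle=\langle G_wz,z\rangle>0$. Hence $\nu<-1$. By (6) and (8),

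$$\langle Hz,u^{k+1}\rangle=\frac{\nu}{1+\nu}\,\langle Hz,u^k\rangle,\qquad\frac{\nu}{1+\nu}>1.$$

Boundedness forces $\langle Hz,u^0\rangle=0$. This is the second equation in (7). □

### 3.3. Convergence to second-order points

**THEOREM 1.** *Consider any problem (IQP), any splitting $H=G-S$ into positive definite matrices, and any $x^0\in K$ that is not a KKT point. There is a countable family of nonzero polynomials on $\mathbb R^n$ such that, if none of them vanishes at $w$, then DCA($w$) converges from $x^0$ to a second-order point. In particular, this holds for almost every $w$.*

*If $H$, $l$, $G$, $x^0$ and the inequalities defining $K$ have real algebraic entries, the polynomials can be chosen with algebraic coefficients.*

*Proof.* *Construction of the polynomials.* Consider a finite sequence of faces $F_1,\dots,F_m$, $m\ge1$. Put $A_0=\{x^0\}$, $A_j=\operatorname{aff}F_j$ and $L=L_{F_m}$. Let $Z$ be the set of stationary points on $A_m$. Call the sequence *admissible* if

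(a) $H$ is not positive semi-definite on $L$;

(b) $Z$ is nonempty and contains none of $A_0,\dots,A_m$.

These conditions do not involve $w$.

Fix an admissible sequence and a point $\bar x\in Z$. In the notation of Subsection 3.2, $Z=\bar x+L_0$. Define the rational map

$$u(w)=T^w_{A_m}\circ\dots\circ T^w_{A_1}(x^0)-\bar x\in L.$$

Let $\Delta(w)$ be a common denominator without real zeros, and put

$$q(w,\nu)=\Delta(w)\,\pi(\nu)\sum_{\mu\ne0}\frac{\mu\,\langle w,u_\mu(w)\rangle}{\mu\nu-1}.$$

This is a polynomial of degree at most $t-1$ in $\nu$.

We claim that $q\ne0$. Otherwise, evaluation at $\nu=1/\mu$ gives $\langle w,u_\mu(w)\rangle=0$ for all $w$ and all $\mu\ne0$. It follows that

$$\langle w,u(w)\rangle=0\quad\text{whenever } w\perp L_0. \tag{9}$$

By (b), we can choose $\xi^j\in A_j\setminus Z$ for $j=0,\dots,m$. Since $\xi^j-\bar x\notin L_0$, there is a vector $a\perp L_0$ with $\langle a,\xi^j-\bar x\rangle\ne0$ for every $j$. Apply Lemma 3 to $\ell(x)=\langle a,x-\bar x\rangle$. It shows that $\langle a,u(\tau a)\rangle$ has a nonzero limit, which contradicts (9).

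By Lemma 4(i), $p$ is irreducible over $\mathbb R(w)$, and its degree exceeds that of $q$. Thus $p$ and $q$ are coprime. After clearing denominators in Bézout's identity, we obtain polynomials $U,V,\Theta$ with

$$U(w,\nu)\,p(w,\nu)+V(w,\nu)\,q(w,\nu)=\Theta(w),\qquad\Theta\ne0. \tag{10}$$

Our family consists of $\Theta$ and the forms $m_\mu$, $\mu<0$, for all admissible sequences. It is countable. If the data are algebraic, so are the eigenvalues $\mu$, and $\bar x$ can be chosen algebraic. The polynomials $p,q,U,V,\Theta$ can then be formed over the real algebraic numbers.

*Behaviour of the algorithm.* Suppose that no polynomial of the family vanishes at $w$. Let $x^*$ and $F$ be given by Proposition 1. Assume that $H$ is not positive semi-definite on $L_F$.

Let $m\ge1$ be the least index such that $F(x^k)=F$ for all $k\ge m$. We check that $F(x^1),\dots,F(x^m)$ is admissible. Condition (a) holds by assumption, and it implies $A_m\not\subset Z$. The set $Z$ contains $x^*$, and $f$ is constant on $Z$.

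No $x^j$ with $j<m$ is a KKT point. For $j=0$ this is the hypothesis. For $j\ge1$, the sequence would otherwise be constant from index $j$ on, contrary to the choice of $m$. Hence $f(x^j)>f(x^*)$, so that $x^j\in A_j\setminus Z$. This proves (b).

By (4), $x^m-\bar x=u(w)$. The bounded sequence $u^k=x^{m+k}-\bar x$ satisfies (6). Lemma 4(ii) gives a number $\nu$ with $p(w,\nu)=q(w,\nu)=0$. By (10), $\Theta(w)=0$, a contradiction.

Thus $H$ is positive semi-definite on $L_F$, which contains $L_{F(x^*)}$. □

**COROLLARY 1.** *Let $x^0$ and $w$ be as in Theorem 1, and let $x^*$ be the limit.*

*(i) If $x^*$ is strictly complementary, it is a local minimizer.*

*(ii) If $l$ lies outside the null set of Lemma 1, then $x^*$ is a strict local minimizer.*

*(iii) If $H$ has $s$ negative eigenvalues, then $\dim F(x^*)\le n-s$.*

*Proof.* Statements (i) and (ii) follow from Subsection 2.1. For (iii), the space $L_{F(x^*)}$ meets the negative eigenspace of $H$ only at zero. □

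**COROLLARY 2.** *Fix (IQP) and a point $x^0\in K$ that is not a KKT point. For almost every symmetric $S$ such that $S$ and $H+S$ are positive definite, DCA with the decomposition (1) converges to a second-order point.*

*Proof.* Let $\mathcal S$ be this open set of matrices. The subset $\mathcal B$ on which the conclusion fails is Borel, since the limit is a pointwise limit of continuous functions of $S$. For each $S\in\mathcal S$, Theorem 1 gives $S+ww^T\notin\mathcal B$ for almost every $w$. By Fubini's theorem, $\mathcal B\cap(\mathcal S+ww^T)$ is null for almost every $w$. Along a sequence of such vectors tending to zero, the sets $\mathcal S+ww^T$ cover $\mathcal S$. □

**COROLLARY 3.** *Let $p_1,\dots,p_n$ be distinct primes, let $\varepsilon\ne0$ be rational, and put*

$$w=\varepsilon\,\big(e^{\sqrt{p_1}},\dots,e^{\sqrt{p_n}}\big).$$

*Then DCA($w$) converges to a second-order point for every rational problem (IQP) in $\mathbb R^n$, every rational positive definite splitting, and every rational $x^0\in K$ that is not a KKT point.*

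*Proof.* By the Lindemann–Weierstrass theorem [6], the exponentials of algebraic numbers that are linearly independent over $\mathbb Q$ are algebraically independent. So $w$ is not a zero of any nonzero polynomial with algebraic coefficients. □

**REMARK 1.** (i) The restriction on $x^0$ is necessary, because a KKT point is fixed by DCA($w$) for every $w$.

(ii) Boundedness of $K$ was used only to apply (A). For an unbounded polyhedron, the conclusion of Theorem 1 holds whenever the sequence is bounded: apply (A) to the intersection of $K$ with a large box.

## 4. The Proximal Regularization

In [2] the decomposition is regularized by a multiple of $\|x\|^2$. This single parameter suffices when the linear term is generic.

**THEOREM 2.** *Fix $K$ and a splitting $H=G-S$ into positive semi-definite matrices. There is a countable set $E\subset(0,\infty)$ with the following property. For every positive $\rho\notin E$, every $x^0\in\mathbb R^n$ and almost every $l$, DCA with the matrices $G+\rho I$ and $S+\rho I$ converges to a strict local minimizer.*

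*Proof.* Fix faces $F_1,\dots,F_m$ such that $H$ is nonsingular, but not positive definite, on $L=L_{F_m}$. Let $\bar x(l)$ be the stationary point on $\operatorname{aff}F_m$. It is affine in $l$, and its linear part $\bar J$ maps $\mathbb R^n$ onto $L$.

Let $z^0=x^0$, and let $z^j$ solve the convex subproblem at $z^{j-1}$ with $K$ replaced by $\operatorname{aff}F_j$. Each $z^j$ is affine in $l$. If the columns of $U_j$ form an orthonormal basis of $L_{F_j}$, the linear parts satisfy $J_0=0$ and

$$J_j=U_j\big(U_j^T(G+\rho I)U_j\big)^{-1}U_j^T\big((S+\rho I)J_{j-1}-I\big).$$

Here $J_j=0$ if $F_j$ is a vertex. Thus $J_m$ is rational in $\rho$, does not depend on $x^0$, and is $O(1/\rho)$ as $\rho\to\infty$. The map $J_m-\bar J$ is onto $L$ for large $\rho$, hence for all but finitely many $\rho>0$. Let $E$ be the union of these finite sets over all such sequences of faces.

Let $\rho\notin E$. On $\operatorname{aff}F_m$, the iteration acts on $x-\bar x(l)$ by a linear map independent of $l$. This map has an eigenvalue greater than one, because $H$ has a negative direction in $L$. Its bounded orbits therefore start in a proper subspace of $L$. By surjectivity, $z^m-\bar x(l)$ belongs to this subspace only for a null set of $l$.

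Exclude these countably many null sets and that of Lemma 1. Then $H$ is positive definite on $L_F$ for the final face $F$ of Proposition 1, and the limit is strictly complementary. It is a strict local minimizer. □

## 5. General D.c. Programs

Let $f=g-h$, where $g$ is a proper closed convex function and $h$ is convex and of class $C^2$ on $\mathbb R^n$. A point $x^*$ is *critical* if $\nabla h(x^*)\in\partial g(x^*)$.

Call a critical point *regular* if $\operatorname{prox}_g=(I+\partial g)^{-1}$ is $C^1$ near $x^*+\nabla h(x^*)$. Its derivative $P$ there is symmetric, with eigenvalues in $[0,1]$. A regular critical point is a *strict saddle* if

$$\langle Pz,(I-P)z\rangle<\langle Pz,\nabla^2h(x^*)Pz\rangle\quad\text{for some } z. \tag{11}$$

This notion is modelled on [9]. The pairs $(Pz,(I-P)z)$ are the tangent vectors to the graph of $\partial g$. If $g$ is $C^2$, condition (11) says that $\nabla^2f(x^*)$ has a negative eigenvalue. The set $\mathcal Z$ of strict saddles is relatively open in the closed set of critical points, so it is Borel.

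### 5.1. Random decompositions

Choose smooth compactly supported functions $\psi_i$, $i\ge1$, with the following property: for any two disjoint compact sets, infinitely many $\psi_i$ equal $0$ near the first and $1$ near the second. Such a sequence is obtained from finite unions of rational balls.

Fix $0<\theta<\rho$. Let $\mathcal R$ be the family of functions

$$r(x)=\tfrac\rho2\|x\|^2+\sum_{i\ge1}\varepsilon_i\psi_i(x)\langle c_i,x\rangle,\qquad\|c_i\|\le1. \tag{12}$$

The numbers $\varepsilon_i>0$ are so small that the derivatives of orders $0,\dots,i+1$ of the $i$th term have norm at most $2^{-i}\theta$. Every $r\in\mathcal R$ is smooth and strongly convex. A *random* $r$ is obtained by drawing the $c_i$ independently and uniformly from the unit ball.

DCA for the decomposition $(g+r)-(h+r)$ is

$$y^k=\nabla(h+r)(x^k),\qquad x^{k+1}=X_r(y^k),$$

where $X_r=\nabla(g+r)^*$ is Lipschitz. Its fixed points are the critical points, and elsewhere on $\operatorname{dom}g$ it strictly decreases $f$. Put

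$$\Phi_r(y)=\nabla(h+r)(X_r(y)),\qquad\Gamma_r(y)=\big(X_r(y),\,y-\nabla r(X_r(y))\big).$$

Then $y^{k+1}=\Phi_r(y^k)$, and $\Gamma_r(y)$ belongs to the graph of $\partial g$.

At a regular critical point $x^*$, define

$$R=\nabla^2r(x^*),\quad B=R+\nabla^2h(x^*),\quad J=I-P+RP,\quad M=BPJ^{-1}.$$

The matrix $J$ is invertible. Indeed, $Jz=0$ gives $\langle Pz,(I-P)z\rangle+\langle Pz,RPz\rangle=0$, so $Pz=0$ and then $z=0$.

The form $\langle Jz,Pz'\rangle$ is symmetric and positive semi-definite. Hence $M$ is self-adjoint and positive semi-definite for the inner product $[y,y']=\langle y,B^{-1}y'\rangle$, whose norm we write $|\cdot|$. For $y=Jz$,

$$[y,My]-[My,My]=\langle Pz,(I-P)z\rangle-\langle Pz,\nabla^2h(x^*)Pz\rangle.$$

Thus $x^*$ is a strict saddle exactly when $M$ has an eigenvalue greater than one.

A *box* will mean a bounded open box in $\mathbb R^{2n}$ with rational vertices. For a box $O$, let

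$$W(O,r)=\{y:\Gamma_r(\Phi_r^k(y))\in O\text{ for all }k\ge0\}.$$

**LEMMA 5.** *Let $x^*$ be a regular critical point and let $r\in\mathcal R$.*

*(i) For every $\eta>0$ there are a box $O\ni(x^*,\nabla h(x^*))$ and $\delta>0$ such that*

$$|\Phi_{r'}(y)-\Phi_{r'}(\bar y)-M(y-\bar y)|\le\eta|y-\bar y| \tag{13}$$

*whenever $r'\in\mathcal R$, $\sup\|\nabla^2r'-\nabla^2r\|\le\delta$, and $\Gamma_{r'}(y),\Gamma_{r'}(\bar y)\in O$.*

*(ii) If $x^*\in\mathcal Z$ and $\eta$ is small enough, then $W(O,r')$ is null for all these $r'$.*

*Proof.* (i) Write $\Gamma_{r'}(y)=(x,a)$, $\Gamma_{r'}(\bar y)=(\bar x,\bar a)$, and $z=x+a-\bar x-\bar a$. Since $x=\operatorname{prox}_g(x+a)$, the mean value formula gives

$$x-\bar x=Pz+o(\|z\|),\qquad y-\bar y=Jz+o(\|z\|),$$

$$\Phi_{r'}(y)-\Phi_{r'}(\bar y)=BPz+o(\|z\|),$$

uniformly as $O$ shrinks and $\delta\to0$. Since $J$ is invertible, (13) follows.

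(ii) We use the usual invariant cone argument. Let $\lambda>1$ be the largest eigenvalue of $M$, with eigenspace $V$. Let $\lambda'$ be the next eigenvalue, or $0$ if there is none. Choose $\eta$ so that $\lambda-2\eta>\max\{1,\lambda'+2\eta\}$.

Let $d=d_1+d_2\in V\oplus V^\perp$ be the difference of two distinct points of $W(O,r')$. Suppose that $|d_1|\ge|d_2|$. By (13), the difference of their images satisfies the same inequality, and its $V$-component has norm at least $(\lambda-2\eta)|d_1|$. Repeating this makes the difference unbounded, which is impossible because $O$ is bounded. Hence $|d_1|<|d_2|$. So $W(O,r')$ is a Lipschitz graph over a subset of $V^\perp$, and it is null. □

Let $W(r)$ be the union of those sets $W(O,r)$ that are null. There are countably many boxes, so $W(r)$ is null.

**LEMMA 6.** *For every $r\in\mathcal R$, the set $X_r^{-1}(\mathcal Z)$ is null.*

*Proof.* Let $x=X_r(y)\in\mathcal Z$ and $y^*=\nabla(h+r)(x)$. Both $y$ and $y^*$ lie in the convex set $\partial(g+r)(x)$. So $y'=y^*+(y-y^*)/m$ satisfies $X_r(y')=x$ for every integer $m\ge1$. For large $m$, Lemma 5 gives $y'\in W(r)$. Moreover,

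$$y=my'-(m-1)\Phi_r(y').$$

Thus $X_r^{-1}(\mathcal Z)$ is covered by countably many locally Lipschitz images of a null set. □

### 5.2. Avoidance of strict saddles

**THEOREM 3.** *Let $g$ be proper, closed and convex, and let $h$ be convex and $C^2$. Let $x^0\in\operatorname{dom}g$ be noncritical, and let $r$ be random as in (12). Then, with probability one, DCA for $(g+r)-(h+r)$ does not converge from $x^0$ to a strict saddle.*

*Proof.* Suppose that $x^k\to x^*\in\mathcal Z$. Take $O$ and $\delta$ from Lemma 5(ii). If the sequence never reaches $x^*$, choose $j$ such that $\Gamma_r(y^k)\in O$ for all $k\ge j$. Otherwise let $j$ be the last index with $x^j\ne x^*$.

By strict descent and lower semi-continuity, the compact sets

$$\{x^0,\dots,x^j\}\quad\text{and}\quad\{x^k:k>j\}\cup\{x^*\}$$

are disjoint. Choose $i$ with $2^{-i}\theta\le\delta$ such that $\psi_i$ equals $0$ near the first set and $1$ near the second. Let $r_i\in\mathcal R$ be $r$ with its $i$th term removed.

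On the first set, $\nabla r_i=\nabla r$. The optimality conditions of the subproblems show that DCA with $r_i$ produces the same points $x^0,\dots,x^j$ and the same $y^j$. We may therefore write $y^j=y^j(r_i)$.

On the second set, $\nabla r_i=\nabla r-\varepsilon_ic_i$. Hence, for $k\ge j$,

$$\Gamma_{r_i}(y^k-\varepsilon_ic_i)=\Gamma_r(y^k),\qquad\Phi_{r_i}(y^k-\varepsilon_ic_i)=y^{k+1}-\varepsilon_ic_i.$$

For either choice of $j$, it follows that

$$y^j(r_i)-\varepsilon_ic_i\in W(r_i)\cup X_{r_i}^{-1}(\mathcal Z). \tag{14}$$

For fixed $i$ and $j$, the event (14) is measurable, because $X_r(y)$ is jointly continuous in $y$ and the coefficients of $r$. The set on its right is null. The vector $c_i$ has a density and is independent of $r_i$. So (14) has probability zero. There are countably many pairs $(i,j)$. □

**COROLLARY 4.** *Suppose in addition that $g$ is semialgebraic with bounded domain. Then almost every $v\in\mathbb R^n$ has the following property. Replace $h$ by $h+\langle v,\cdot\rangle$, and fix any noncritical $x^0\in\operatorname{dom}g$. With probability one, DCA with the random decomposition converges linearly to a strict local minimizer.*

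*Proof.* The critical points are the points $\operatorname{prox}_g(z)$ with $\Psi(z)=v$, where

$$\Psi(z)=z-\operatorname{prox}_g(z)-\nabla h(\operatorname{prox}_g(z)).$$

The semialgebraic map $\operatorname{prox}_g$ is $C^1$ outside a closed null set. The locally Lipschitz map $\Psi$ sends that set to a null set. By Sard's theorem, for almost every $v$ all critical points are regular and $\Psi'(z)=(I-M)J$ is invertible at each of them. In particular, they are isolated.

The DCA sequence is bounded, its steps tend to zero by strong convexity, and its cluster points are critical. The cluster set is connected, so the sequence converges to a point $x^*$. By Theorem 3, almost surely $x^*\notin\mathcal Z$. The eigenvalues of $M$ then lie in $[0,1)$.

By (13), $\Phi_r$ is a contraction near the corresponding fixed point. This gives linear convergence. It also shows that DCA converges to $x^*$ from every nearby $x\in\operatorname{dom}g$. By strict descent, the objective at any such $x\ne x^*$ exceeds its value at $x^*$. □

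## 6. Examples

### 6.1. An exceptional decomposition

**EXAMPLE 1.** Let $\alpha=(3+\sqrt{33})/2$, so that $\alpha^2=3\alpha+6$. Put $\rho=\alpha/(\alpha-1)\in(1,1.3)$. Let $d_2,d_3,d_4\in\mathbb R^2$ be the unit vectors at angles $120^\circ,60^\circ,0^\circ$, and put

$$d_0=d_1=0,\qquad d_5=d_4+\tfrac\alpha2d_3+\tfrac{\alpha^2}4d_2.$$

Then $\langle d_4,d_5\rangle=1+\alpha/4-\alpha^2/8=-1/(\alpha-1)$.

For $j=0,\dots,5$, let $a_j=(j,j^2/100)$ and $F_j=\{a_j\}\times[-d_j,d_j]$. Let $K\subset\mathbb R^4$ be the convex hull of these sets. For $x=(\xi,\eta)\in\mathbb R^2\times\mathbb R^2$, take

$$f(x)=50\xi_2-\rho\xi_1-\tfrac12\xi_1^2-\tfrac12\|\eta\|^2-\langle v,x\rangle.$$

We use $S=\rho I$ and $G=H+\rho I$, which is Algorithm 2 of [2]. Both matrices are positive definite.

First let $v=0$, and consider the subproblem (2) at the point $(a_{j-1},0)$. Its gradient at $(a_j,0)$ is $(\gamma,0)$, where

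$$\langle\gamma,a_m-a_j\rangle=\tfrac12(m-j)^2+10^{-4}\rho(2j-1)(m^2-j^2)>0\qquad(m\ne j).$$

For the subproblem at $(a_5,0)$, with $j=5$, the corresponding expression is $\frac12(m-5)^2+\rho(5-m)$, which is positive for $m<5$. Each of these gradients exposes exactly the face $F_j$, and $(a_j,0)\in\operatorname{ri}F_j$. By (B), for all small $v$ and all $x^0$ near $(a_0,0)$, the first six iterates lie in the relative interiors of $F_1,F_2,F_3,F_4,F_5,F_5$.

Let $P_j$ be the orthogonal projection onto $\mathbb Rd_j$. Let $v'$ be the $\eta$-component of $v$, and put $b=v'/\rho$. Then $\eta^1=0$ and $\eta^j=\alpha P_j(\eta^{j-1}+b)$ for $2\le j\le5$. Therefore

$$\begin{aligned}\langle d_5,\eta^4+b\rangle&=\big\langle(I+\alpha P_4+\alpha^2P_3P_4+\alpha^3P_2P_3P_4)d_5,\,b\big\rangle\\&=(1+\alpha\langle d_4,d_5\rangle)\langle d_5,b\rangle=-\frac{\langle d_5,b\rangle}{\alpha-1}.\end{aligned}$$

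Hence $\eta^5=-P_5v'$ and $x^6=x^5$. For an open set of pair $(v,x^0)$, DCA stops at a strictly complementary KKT point that *maximizes* the strictly concave restriction of $f$ to the edge $F_5$.

The iteration here is the proximal point method. So the damping in [9] cannot simply be omitted, even for a generic linear term, and the set $E$ of Theorem 2 can be nonempty.

### 6.2. A degenerate limit

**EXAMPLE 2.** This example uses the mechanism of [16]. Take

$$K=[0,1]^2,\qquad f(x)=\tfrac12x_1^2+2x_1x_2-\tfrac12x_2^2,\qquad S=3I,\qquad x^0=(1,0).$$

Let $\|w\|\le3$ and $\sigma=(3+w_1^2)/(4+w_1^2)$. The subproblem at $(t,0)$, $0<t\le1$, has gradient

$$\Big(0,\ t\,\frac{6+2w_1^2-w_1w_2}{4+w_1^2}\Big)$$

at $(\sigma t,0)$, and the second component is positive. Thus $x^k=(\sigma^k,0)\to0$. The origin is a second-order point but not a local minimizer. Strict complementarity cannot be dropped from Corollary 1(i).

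**Comments**

- The results concern the limit in exact arithmetic and give no bound on the number of iterations. Finding a local minimizer of an arbitrary problem (IQP) is NP-hard [1].
- The vector $w$ may be arbitrarily small, so any positive definite decomposition chosen for speed can be kept almost unchanged.
- Theorem 3 uses infinitely many parameters and requires regularity of the saddle. We do not know whether the rank-one term of Theorem 1 suffices for nonquadratic objectives.
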